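# The Value of Shared Randomness in Entropy-Constrained Unbiased Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy-constrained adaptive stochastic quantization (ECASQ) optimizes an unbiased quantizer that uses a single codebook. Protocols whose codebook depends on a shared random seed, such as subtractive dithering, can do better. We determine how much better, up to an absolute constant, for blocks of $k$ entries.

For every input distribution, any unbiased protocol can be replaced by one whose seed takes only $m$ values. The new protocol is exactly unbiased, has exactly the same Mean Squared Error (MSE), and uses at most $\log_2(1+\frac{k+1}{m})+1.45$ additional bits per block. Conversely, for independent entries from any smooth density, any error budget, and all large $k$, at least $\log_2(1+\frac{k+1}{m})-3.59$ additional bits are necessary. Unlimited shared randomness is therefore worth $\log_2k+O(1)$ bits.

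We also prove an explicit high-resolution lower bound for every $k$. It shows that the triangular lattice is the optimal seedless entropy-coded unbiased quantizer for pairs.

## 1 Introduction

Machine learning systems quantize gradients, weights, and caches to save bandwidth and memory. When many quantized vectors are averaged, independent errors cancel but bias does not, so the quantizer is often required to be unbiased. There are two standard ways to achieve this.

**Stochastic rounding** uses one codebook and the encoder's private coins. Adaptive methods fit the codebook to the input [2]. Ben Basat, Ben-Itzhak, Mitzenmacher, and Vargaftik [1] recently introduced ECASQ, which also accounts for the entropy coder that follows. They show that, with two-way time-sharing, rounding to adjacent values is as good as any other unbiased rounding rule.

**Shared randomness** lets the codebook depend on a seed known to both sides. Examples include subtractive dithering, random rotations [5], and protocols with a few shared bits [3, 4]. Here only the average over the seed is unbiased, so the optimality result of [1] does not apply.

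This leaves a basic question. Once both approaches are optimized for entropy coding, how many bits does the seed save, and how large must it be? For a random block $X\in\mathbb R^k$ and a seed $W$ that is uniform on $m$ values, let $H_m$ be the value of

$$
\begin{aligned}
&\inf && H(Z\mid W)\\
&\text{subject to} && \mathbb E[Z\mid X]=X,\qquad \mathbb E\|Z-X\|^2\le kD,
\end{aligned}
$$

where $Z$ is the decoded block. Let $H_\infty$ be the value when the seed is unrestricted. Our answer, in bits, is

$$
H_m-H_\infty=\log_2\Big(1+\frac{k+1}{m}\Big)+O(1).
$$

The upper bound holds for every distribution and all $k$, $m$, and $D$. The lower bound holds for every smooth i.i.d. source and every fixed $D$, once $k$ is large. Thus, up to a constant, each shared bit saves one transmitted bit until $\log_2k$ bits are shared, and further shared bits save nothing.

**Earlier work.** Newman's theorem [6] removes shared randomness by sampling a table of seeds and choosing a uniform entry. It preserves expectations only approximately, at a cost that grows with the accuracy and the input length. Jiang, Gao, and Cai [11] likewise obtain approximate unbiasedness from finite seeds for a one-bit compressor.

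Channel simulation reproduces an entire conditional law at a rate near the mutual information [7, 8, 9], but in general this needs linearly many shared bits [10]. Seedless unbiased vector quantization appears as dual quantization [12] and in vqSGD [13]. For fixed-length codes and vanishing error, the estimates in [14, 15] show that it costs $O(\log k)$ bits more than nearest-neighbor quantization. We know of no earlier bound that applies to every protocol, or of a matching lower bound at a fixed rate.

**Solution Overview.** For the upper bound, we fix an infinite table of seeds in which later entries have longer descriptions. The encoder samples an entry from an input-dependent distribution that cancels the bias exactly. We bound the cost by counting the essential constraints of a linear program. The argument preserves any $n$ conditional expectations, so it also gives a seedless, moment-preserving form of channel simulation.

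For the lower bound, we reduce to quantizers that round to the vertices of a simplex. Integration by parts then shows that a near-optimal quantizer spreads its probability over about $k$ vertices. A seed can make that choice on the encoder's behalf, saving $\log_2 k-O(1)$ bits.

Finally, we use the solid angles of these simplices to bound the seedless rate at high resolution. This bound is exact for $k=1$ and $k=2$.

## 2 Preliminaries

From here on, entropies are in nats. We write $[m]=\{1,\dots,m\}$ and $t^+=\max\{t,0\}$. The block $X\in\mathbb R^k$ always has a finite second moment. It may, for instance, be a uniformly chosen block of a fixed input vector.

We repeatedly use Gibbs' inequality. For a discrete $Z$ and nonnegative weights $w$,

$$
H(Z)\le \mathbb E[-\ln w(Z)]+\ln\sum_z w(z). \tag{1}
$$

A *simplicial quantizer* is a countable family of $k$-dimensional simplices with disjoint interiors that covers $X$ almost surely. It rounds $x$ to a vertex $v$ of its simplex with probability equal to the barycentric coordinate $\lambda_v(x)$. It is unbiased, and for $k=1$ it is ordinary stochastic quantization. We write $\Lambda=\lambda_Z(X)$ for the probability of the chosen vertex.

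For a scalar $X_1\sim\mu$, the *unbiased rate-distortion function* is

$$
R(D)=\inf\{I(X_1;Y):\ \mathbb E[Y\mid X_1]=X_1,\ \mathbb E(Y-X_1)^2\le D\}.
$$

It is convex. Adding Gaussian noise shows that $R(D)\le\frac12\ln(1+\operatorname{Var}X_1/D)$.

We also use the strong functional representation lemma of Li and El Gamal [7]. If $I=I(X;Y)$ is finite, then $Y$ can be realized as a function of $X$ and an independent $W$ with

$$
H(Y\mid W)\le I+\ln(I+1)+4. \tag{2}
$$

Their statement is in bits and implies this one.

## 3 Entropy-Constrained Quantization with a Seed

A *protocol* has a seed $W$, independent of $X$, and a countable codebook for each seed value. Using $X$, $W$, and private coins, the encoder picks an output $Z$ from that codebook. The *rate* is $H(Z\mid W)$. We call the protocol *seedless* if $W$ is constant. We write $H_m(D)$ and $H_\infty(D)$ for the optimal rates defined in the introduction.

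When $k=1$ and $X$ is a uniformly chosen entry of the input, $H_1$ is the ECASQ trade-off with arbitrary unbiased rounding and no restrictions on the codebook.

For example, let $X$ be uniform on $\{0,1,2\}$. Stochastic rounding to $\{0,2\}$ has entropy one bit. If a shared bit decides whether $1$ is rounded up or down, the MSE is unchanged and the rate drops to about $0.918$ bits. Unlike in the time-sharing of [1], neither of the two quantizers is unbiased by itself.

The encoder can always draw the seed privately, so

$$
H_m(D)\ge\max\{H_\infty(D),\ H_1(D)-\ln m\}. \tag{3}
$$

Rounding to a fine grid shows that $H_\infty(D)$ is finite for $D>0$. Time-sharing shows that it is convex, and hence it is continuous.

## 4 The Seed-Reduction Theorem

**Theorem 1.** *Consider a protocol with output $Z$ and finite rate $\rho$. Let $\psi(x,z)\in\mathbb R^n$, $n\geq1$, satisfy $\mathbb E\|\psi(X,Z)\|<\infty$. For every $m\ge1$ there is a protocol with a seed uniform on $[m]$ whose output $Z'$ satisfies*

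$$
\mathbb E[\psi(X,Z')\mid X]=\mathbb E[\psi(X,Z)\mid X]\quad\text{almost surely},
$$

*and whose rate is at most*

$$
\rho+\min\big\{\ln(1+n/m)+1,\ 2\sqrt{n/m}\big\}.
$$

*In particular, $\psi(x,z)=(z,\|z-x\|^2)$ gives, for every $X$ and $D>0$,*

$$
H_m(D)\le H_\infty(D)+\ln\Big(1+\frac{k+1}{m}\Big)+1.
$$

On the exceptional null set of inputs, the encoder can round stochastically to the integer grid. The protocol is then unbiased on every input, at the same rate.

### 4.1 Selecting from a table of seeds

Let $\mathsf P$ be the law of the original seed $\omega$, and fix $M>0$. Our table $\Pi$ consists of $m$ independent rows $\Pi_1,\dots,\Pi_m$. In each row, entries arrive at the times of a Poisson process of rate $M$ on $(0,\infty)$. An entry $e$ has an arrival time $t_e$ and an independent seed $\omega_e\sim\mathsf P$. Such Poisson tables are also used in [7].

**Lemma 1.** *Let $L(\omega)\ge0$ and $\xi(\omega)\in\mathbb R^n$ be integrable, with $\mathbb E\xi=0$. Call finitely supported weights $p_e\ge0$ balanced if they sum to one in each row and $\sum_e p_e\xi(\omega_e)=0$. Let*

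$$
V=\inf_{p\text{ balanced}}\ \frac1m\sum_{e\in\Pi}p_e\big(L(\omega_e)+t_e\big).
$$

*Then $\mathbb EV\le \mathbb EL+(1+n/m)/M$.*

The proof is in Appendix A. Its counting step follows the sampling lemma of Clarkson and of Gärtner and Welzl [16, 17], together with the bound on support constraints in [18].

The number of samples needed to surround a mean depends on the distribution and can be arbitrarily large [19]. Lemma 1 has no such dependence because it charges late entries only in proportion to their weights.

*Proof of Theorem 1.* Moving the encoder's coins into the seed cannot increase the rate, so assume that $Z=F(X,\omega)$. Define

$$
\pi_\omega(z)=\Pr_X[F(X,\omega)=z],\qquad L_x(\omega)=-\ln\pi_\omega(F(x,\omega)),
$$

$$
\xi_x(\omega)=\psi(x,F(x,\omega))-\mathbb E[\psi(X,Z)\mid X=x].
$$

Then $\mathbb EL_X(\omega)\le\rho$, and Lemma 1 applies to $(L_x,\xi_x)$ for almost every $x$. Let $V_x$ be the corresponding infimum. We use the same table for all $x$.

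Fix $\varepsilon>0$ and choose balanced weights $p^x$ of cost at most $V_x+\varepsilon$. To do so measurably, enumerate the finite subsets of the table and solve the linear program on the first subset that suffices.

Given the new seed $W=j$, the encoder draws $e\in\Pi_j$ with probability $p^x_e$ and outputs $F(x,\omega_e)$. Balance is exactly the required identity for $\psi$.

To bound the rate, give the pair $(e,z)$ the weight $\exp(-t_e)\pi_{\omega_e}(z)$. The weights in row $j$ sum to $S_j=\sum_{e\in\Pi_j}\exp(-t_e)$. By (1), the rate for a fixed table is at most

$$
\mathbb E_XV_X+\varepsilon+\frac1m\sum_j\ln S_j .
$$

If $t$ is the first arrival in row $j$, then $S_j=\exp(-t)(1+S')$, where $\mathbb Et=1/M$ and $\mathbb ES'=M$. Jensen's inequality gives $\mathbb E\ln S_j\le-1/M+\ln(1+M)$. Writing $u=n/m$ and applying Lemma 1, the rate bound has expectation at most

$$
\rho+\frac uM+\ln(1+M)+\varepsilon .
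$$

Fix a table that achieves this bound. For that table, $V_x$ is finite for almost every $x$.

The quantity $u/M+\ln(1+M)$ is strictly below $\ln(1+u)+1$ at $M=u+1$, and strictly below $2\sqrt u$ at $M=\sqrt u$. Taking $\varepsilon$ small completes the proof. ∎

### 4.2 Reaching the mutual information without a seed

**Corollary 1.** *Let $I=I(X;Y)$ be finite and let $\psi(X,Y)\in\mathbb R^n$ be integrable. There is a discrete $Z$ with $\mathbb E[\psi(X,Z)\mid X]=\mathbb E[\psi(X,Y)\mid X]$ and*

$$
H(Z)\le I+\ln(I+1)+\ln(n+1)+5 .
$$

*In particular, if $X\sim\mu^{\otimes k}$, then*

$$
kR(D)\le H_\infty(D)\le H_1(D)\le kR(D)+\ln(kR(D)+1)+\ln(k+2)+5. \tag{4}
$$

*Proof.* Apply Theorem 1 with $m=1$ to the protocol given by (2). The upper bound in (4) follows by using $k$ independent copies of a nearly optimal scalar channel.

For the lower bound, independence gives

$$
H(Z\mid W)\ge I(X;Z)\ge\sum_iI(X_i;Z_i).
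$$

Each $Z_i$ is unbiased for $X_i$. Since $R$ is convex and nonincreasing, the sum is at least $kR(D)$. ∎

The corollary also improves a given ECASQ solution without changing its quantization values. Let $Y_i$ be the stochastic rounding of $X_i$ to $s$ values, where the $X_i$ are independent draws from the input's histogram. Let $\psi$ list the indicators of the events $(z_i,z_j)=(q,q')$, so that $n\le(ks)^2$.

Every decoded entry then has exactly its ECASQ distribution, and any two entries are independent given the input. The rate per entry falls from $H(Y_1)$ to at most

$$
H(Y_1)-H(Y_1\mid X_1)+O\big(\ln(ks)/k\big).
$$

When the rounding probabilities are evenly spread over $[0,1]$, the saving approaches half a nat, or $0.72$ bits per entry.

## 5 Optimality at Every Error Budget

We call $\mu$ *smooth* if it has finite variance and a density $f$ that is locally Lipschitz on $\mathbb R$, and if its score $\sigma=f'/f$ satisfies $\mathbb E\sigma(X_1)^4<\infty$. This includes Normal, Lognormal, and Laplace distributions, finite Gaussian mixtures, and Student-$t$ distributions with finite variance.

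**Theorem 2.** *Let $\mu$ be smooth and $D>0$. There is $k_0$ such that, for all $k\ge k_0$ and all $m\ge1$, the source $X\sim\mu^{\otimes k}$ satisfies*

$$
\ln\Big(1+\frac{k+1}{m}\Big)-\ln12\ \le\ H_m(D)-H_\infty(D)\ \le\ \ln\Big(1+\frac{k+1}{m}\Big)+1 .
$$

The proof turns a near-optimal seedless protocol into a cheaper seeded one. It uses four lemmas.

### 5.1 Reducing to simplices

The first lemma extends the lower-envelope argument of [1, Proposition 1] to $\mathbb R^k$. It is a weighted version of the Delaunay construction in [12], and is proved in Appendix B.

**Lemma 2.**

*(a) Let $Q\subset\mathbb R^k$ be countable, let $\ell:Q\to[0,\infty)$, and let $\beta>0$. Suppose that $\{v\in Q:\|v\|\le t,\ \ell(v)\le t\}$ is finite for every $t$. Then almost all of $\operatorname{conv}Q$ is covered by simplices with disjoint interiors and vertices in $Q$, on which barycentric rounding minimizes $\mathbb E[\ell(Z)+\beta\|Z-x\|^2]$ among all $Q$-valued $Z$ with mean $x$.*

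*(b) Let $X$ have a density. Let $Z$ be seedless and unbiased, with finite entropy and MSE, and put $\ell(v)=-\ln\Pr[Z=v]$. For every $\varepsilon>0$, some finite mixture $Z'$ of simplicial quantizers satisfies*

$$
\mathbb E\ell(Z')\le H(Z)+\varepsilon,\qquad \mathbb E\|Z'-X\|^2\le\mathbb E\|Z-X\|^2+\varepsilon .
$$

### 5.2 Letting the seed choose the vertex

Write $\kappa=k+1$. A seed saves about $\ln\kappa$ whenever the chosen vertex typically has probability about $1/\kappa$.

**Lemma 3.** *Let $Z$ be the output of a simplicial quantizer, and suppose that $\sum_v e^{-\ell(v)}\le1$. Some protocol produces the same joint law of $(X,Z)$ at rate at most*

$$
\mathbb E\ell(Z)-\ln\kappa+2\,\mathbb E\ln(1+\kappa\Lambda).
$$

*Proof.* We use the standard exponential race, as in [7]. The seed consists of independent $\mathrm{Exp}(1)$ variables $E_v$, and the encoder outputs the vertex minimizing $E_v/\lambda_v(x)$. This selects $v$ with probability $\lambda_v(x)$. The minimum is $\mathrm{Exp}(1)$ and is independent of the minimizer, so $\mathbb E[E_Z\mid X,Z]=\Lambda$.

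Given the seed, apply (1) with $w(v)=e^{-\ell(v)}\kappa/(1+\kappa E_v)^2$. Since $\int_0^\infty\kappa(1+\kappa t)^{-2}dt=1$, we have $\mathbb E\sum_vw(v)\le1$. The rate is therefore at most

$$
\mathbb E\ell(Z)-\ln\kappa+2\,\mathbb E\ln(1+\kappa E_Z).
$$

Conditional Jensen's inequality replaces $E_Z$ by $\Lambda$. ∎

### 5.3 Near-optimal quantizers use many vertices

A vertex can be chosen with large probability only if the density falls steeply in the direction away from it. We measure this by

$$
A=\sum_{i=1}^k(X_i-Z_i)\,\sigma(X_i).
$$

**Lemma 4.** *Let $\mu$ be smooth. Every simplicial quantizer for $\mu^{\otimes k}$ with finite MSE satisfies*

$$
\mathbb E\big[(k+A)\ln(1+\kappa\Lambda)\big]\le\kappa\big(\ln2+\tfrac12\big).
$$

*Proof.* Let $G(t)=t\ln(1+\kappa t)$ and $f_k(x)=\prod_if(x_i)$. Fix a simplex $T$ and one of its vertices $v$. The Lipschitz vector field $(x-v)G(\lambda_v(x))f_k(x)$ is tangent to the facets containing $v$ and vanishes on the opposite facet. Its divergence therefore integrates to zero over $T$.

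Since $(x-v)\cdot\nabla\lambda_v=\lambda_v-1$, this gives

$$
\int_T G(\lambda_v)\Big(k+\sum_i(x_i-v_i)\sigma(x_i)\Big)f_k\,dx=\int_T(1-\lambda_v)G'(\lambda_v)f_k\,dx .
$$

Here we used that $\nabla f_k=0$ almost everywhere on $\{f_k=0\}$.

Sum over $v$ and $T$, which is permitted because $\mathbb E|A|<\infty$. The left side becomes the expectation in the lemma. On the right side,

$$
G'(t)=\ln(1+\kappa t)+\frac{\kappa t}{1+\kappa t}
$$

is nonnegative and concave. Hence $\sum_v(1-\lambda_v)G'(\lambda_v)\le\kappa G'(1/\kappa)=\kappa(\ln2+\frac12)$. ∎

For a poor quantizer, $A$ can be of order $k$. The last lemma, proved in Appendix C, rules this out near the optimum.

**Lemma 5.** *Fix a smooth $\mu$ and $D,C,\eta>0$. Let $k\ge2$, and let $Z$ be unbiased for $X\sim\mu^{\otimes k}$, with*

$$
\mathbb E\|Z-X\|^2\le kD+1,\qquad I(X;Z)\le kR(D)+C\ln k .
$$

*Then $\mathbb E(|A|-\eta k)^+=O(k^{3/4})$, where the constant depends only on $\mu,D,C,\eta$.*

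*Proof of Theorem 2.* The upper bound is Theorem 1.

For the lower bound, let $0<\varepsilon\le1$ and apply Lemma 2(b) to a seedless protocol within $\varepsilon$ of optimal. We obtain a mixture $Z$ of simplicial quantizers and lengths $\ell$ such that

$$
\sum_ve^{-\ell(v)}\le1,\qquad \mathbb E\ell(Z)\le H_1(D)+2\varepsilon,\qquad\mathbb E\|Z-X\|^2\le kD+\varepsilon .
$$

By (1) and (4), $I(X;Z)\le H(Z)\le kR(D)+O(\ln k)$, so Lemma 5 applies to $Z$.

Let $\Lambda$ refer to the component of the mixture that is used. Averaging Lemma 4 over the components gives, for each fixed $\eta\in(0,1)$,

$$
(1-\eta)k\,\mathbb E\ln(1+\kappa\Lambda)\le\kappa\big(\ln2+\tfrac12\big)+\ln(k+2)\,\mathbb E(|A|-\eta k)^+ .
$$

The last term is $o(k)$, uniformly in $\varepsilon$. Since $2\ln2+1<\ln11$, a small enough $\eta$ yields $2\,\mathbb E\ln(1+\kappa\Lambda)\le\ln11$ for all $k\ge k_0(\mu,D)$.

Now apply Lemma 3 to each component and include the component's index in the seed. This gives

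$$
H_\infty(D+\varepsilon/k)\le H_1(D)+2\varepsilon-\ln(\kappa/11).
$$

Letting $\varepsilon\to0$, we obtain $H_1(D)-H_\infty(D)\ge\ln(\kappa/11)$. Finally, by (3),

$$
H_m(D)-H_\infty(D)\ge\ln\max\Big\{1,\frac{\kappa}{11m}\Big\}\ge\ln\frac{1+\kappa/m}{12}.\qquad∎
$$

## 6 Optimality for Short Blocks

Theorem 2 requires long blocks. At high resolution, we can bound the seedless rate explicitly for every $k$. Let $B_k$ be the volume of the unit ball, let $\tau$ be uniform on $\{\tau\in\mathbb R^k_{\ge0}:\sum_i\tau_i=1\}$, and define

$$
U_k=\frac1{k+2}\left(\frac{k+1}{B_k}\,\mathbb E\big[(1+\|\tau\|^2)^{-k/2}\big]\right)^{2/k}.
$$

Direct integration gives $U_1=1/6$ and $U_2=1/(4\sqrt3)$.

**Theorem 3.** *If $X\in\mathbb R^k$ has a density with finite differential entropy $h(X)$, then*

$$
\liminf_{D\to0}\Big(H_1(D)+\frac k2\ln D\Big)\ge h(X)+\frac k2\ln U_k .
$$

*For $k=1$ and $k=2$, the limit exists and equals the right side. It is attained by the uniform grid and the triangular lattice, respectively.*

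The proof is in Appendix D. It adapts the solid-angle method of Coxeter, Few, and Rogers [20] to codewords with unequal probabilities. The planar constant for fixed-length codes is due to Gruber [21]. For entropy-coded quantizers, the earlier converse compares cells with balls [22] and does not use unbiasedness.

At high resolution, rounding pairs thus multiplies the optimal scalar MSE of an i.i.d. source by $\sqrt3/2$, and no seedless quantizer for pairs does better.

Short blocks cannot replace a seed, however. Jensen's inequality and $\mathbb E\|\tau\|^2=2/(k+1)$ give

$$
U_k\ge\frac{k+1}{(k+2)(k+3)}\Big(\frac{k+1}{B_k}\Big)^{2/k},
$$

so $U_{16}>0.084$. Scalar subtractive dithering has constant $1/12$, and so it beats every seedless unbiased quantizer on blocks of $16$ entries at high resolution.

**Scope.** These results concern ideal rates. We do not bound the encoding time or charge for storing the codebook, which may be infinite. Theorem 1 uses only outputs of the original protocol, so it respects a permissible alphabet, but it does not preserve a cap on the codebook size. Whether Theorem 2 extends to fixed discrete sources remains open.

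## Appendix A: Proof of Lemma 1

Write $c_e=L(\omega_e)+t_e$ and $\xi_e=\xi(\omega_e)$. For $\theta\in\mathbb R^n$, define

$$
\Gamma(\theta)=\frac1m\sum_{j=1}^m\ \inf_{e\in\Pi_j}(c_e-\theta\cdot\xi_e).
$$

**Duality.** Define $V(r)$ like $V$, but with the constraint $\frac1m\sum_ep_e\xi_e=r$. This function is convex and nonnegative.

Let $K$ be the convex hull of the support of $\xi$. The mean $0$ lies in the relative interior of $K$. Almost surely, the vectors in each row form a dense subset of the support, so their convex hull contains the relative interior of $K$.

The domain of $V(\cdot)$ therefore lies in $K$ and contains its relative interior. Hence $V(\cdot)$ has a subgradient $\theta$ at $0$, and

$$
V=\inf_r\,(V(r)-\theta\cdot r)=\Gamma(\theta).
$$

It remains to bound $\mathbb E\sup_\theta\Gamma(\theta)$.

**Essential entries.** Fix $B>0$. Consider maximizing $\frac1m\sum_jb_j$ over $(\theta,b)\in\mathbb R^{n+m}$, subject to $\|\theta\|\le B$ and

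$$
b_j+\theta\cdot\xi_e\le c_e\qquad(j\in[m],\ e\in\Pi_j).
$$

The origin is feasible, and the feasible points with nonnegative objective form a compact convex set. There is thus a unique optimal point $u(\Pi)$ of least norm. Its value is $\Gamma_B=\max_{\|\theta\|\le B}\Gamma(\theta)\ge0$.

Call $e\in\Pi$ *essential* if $u(\Pi\setminus\{e\})$ violates the constraint of $e$. We claim that at most $N=n+m$ entries are essential.

Suppose that $e_1,\dots,e_{N+1}$ are essential. Put $u_0=u(\Pi)$ and $u_i=u(\Pi\setminus\{e_i\})$. Each $u_i$ with $i\ge1$ is *better* than $u_0$, meaning that it has a larger objective, or the same objective and a smaller norm. The points better than $u_0$ form a convex set.

By Radon's theorem, $u_0,\dots,u_{N+1}$ can be split into two groups whose convex hulls share a point $u$. One group omits $u_0$, so $u$ is better than $u_0$. Every constraint is violated by at most one of the $u_i$. It therefore holds on one entire group, and hence at $u$. This contradicts the choice of $u_0$ and proves the claim.

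**Counting.** The Mecke equation [23] states that a Poisson process with intensity measure $\mathsf m$ satisfies, for $g\ge0$,

$$
\mathbb E\sum_{e\in\Pi}g(e,\Pi\setminus\{e\})=\int\mathbb E\,g(e,\Pi)\,\mathsf m(de).
$$

Let $g(e,\Pi)$ indicate that $u(\Pi)=(\theta,b)$ violates the constraint of $e$. Integrating over the arrival time gives

$$
n+m\ge M\,\mathbb E\sum_{j=1}^m\int\big(b_j+\theta\cdot\xi(\omega)-L(\omega)\big)^+\,\mathsf P(d\omega)\ge Mm\,(\mathbb E\Gamma_B-\mathbb EL).
$$

The second inequality drops the positive part and uses $\mathbb E\xi=0$. Monotone convergence as $B\to\infty$ proves the lemma. ∎

## Appendix B: Proof of Lemma 2

**(a)** Put $c_v=\ell(v)+\beta\|v\|^2$. When $Z$ has mean $x$, the objective equals $\mathbb Ec_Z-\beta\|x\|^2$. Let $g$ be the lower convex envelope of the points $(v,c_v)$.

At an interior point $x$ of $\operatorname{conv}Q$, the function $g$ has a supporting affine function $a$. By the finiteness assumption, $c_v-a(v)\le1+\|v\|$ for only finitely many $v$. Hence the contact set $F=\{v:c_v=a(v)\}$ is finite, and for some $\delta>0$,

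$$
c_v-a(v)\ge\delta(1+\|v\|)\qquad(v\notin F).
$$

Take distributions with mean $x$ whose costs tend to $g(x)=a(x)$. Their mass and first moment outside $F$ tend to zero, so $x\in\operatorname{conv}F$.

There are countably many polytopes $\operatorname{conv}F$, and $g=a$ on each of them. Distinct full-dimensional ones therefore have disjoint interiors. The lower-dimensional ones and the boundary of $\operatorname{conv}Q$ are null sets.

Triangulate each full-dimensional polytope using its vertices. Barycentric rounding then has cost $a(x)$, while every $Z$ with mean $x$ has $\mathbb Ec_Z\ge a(x)$.

**(b)** Let $Q$ be the set of atoms of $Z$. Unbiasedness implies that $X\in\operatorname{conv}Q$ almost surely. For every $\beta>0$, part (a) gives a simplicial quantizer $Z_\beta$ with

$$
\mathbb E\ell(Z_\beta)+\beta\,\mathbb E\|Z_\beta-X\|^2\le H(Z)+\beta\,\mathbb E\|Z-X\|^2. \tag{5}
$$

Let $\mathcal C$ be the closed convex hull of all points that are coordinatewise at least $(\mathbb E\ell(Z_\beta),\mathbb E\|Z_\beta-X\|^2)$ for some $\beta$.

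If $(H(Z),\mathbb E\|Z-X\|^2)\notin\mathcal C$, then a linear functional with nonnegative coefficients strictly separates it from $\mathcal C$. Since $\mathcal C\subset\mathbb R^2_{\ge0}$, we may increase both coefficients slightly and keep the separation. This contradicts (5). The point thus lies in $\mathcal C$, which proves the claim. ∎

## Appendix C: Proof of Lemma 5

### C.1 The optimal scalar channel

The infimum defining $R(D)$ is attained by some $Y^*$. Indeed, feasible joint laws have bounded second moments, so they are tight and their weak limits remain feasible. Mutual information is also lower semicontinuous.

Since $X_1$ is not constant, $R(D)>0$. As $R$ is convex and tends to zero, it has a subgradient $-\beta<0$ at $D$. It follows that $Y^*$ has MSE exactly $D$ and minimizes $I(X_1;Y)+\beta\mathbb E(Y-X_1)^2$ among unbiased $Y$.

For $b\in L^2(\mu)$, consider the infimum of this objective subject to $\mathbb E[Y\mid X_1]=X_1+b(X_1)$. It is convex and nonnegative in $b$. Adding Gaussian noise to $X_1+b(X_1)$ shows that it is bounded on bounded sets. It therefore has a subgradient $\gamma\in L^2(\mu)$ at $0$.

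Put $\zeta(x)=x+\gamma(x)/(2\beta)$. Completing the square shows that $Y^*$ minimizes

$$
I(X_1;Y)+\beta\,\mathbb E(Y-\zeta(X_1))^2
$$

among all $Y$, unbiased or not.

We now use the standard optimality conditions for this problem [24]. Let $\nu$ be the law of $Y^*$, and set

$$
N_\nu(x)=\int e^{-\beta(y-\zeta(x))^2}\nu(dy),\qquad \iota(x,y)=-\beta(y-\zeta(x))^2-\ln N_\nu(x).
$$

By the Gibbs variational principle, $Y^*$ has conditional law $e^{\iota(x,y)}\nu(dy)$, and $\nu$ maximizes $\mathbb E\ln N_\nu(X_1)$. Perturbing $\nu$ toward a point mass and applying Fatou's lemma gives

$$
\mathbb E\,e^{\iota(X_1,y)}\le1\qquad\text{for every }y\in\mathbb R. \tag{6}
$$

The mean of the probability measure proportional to $e^{-\beta(y-t)^2}\nu(dy)$ is a smooth function of $t$. Its derivative is positive because $\nu$ is not a point mass. By unbiasedness, it maps $\zeta(x)$ to $x$ almost surely. We may thus take $\zeta$ to be its smooth inverse on the open set $\{f>0\}$. On that set $\zeta'>0$ and

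$$
\partial_x\iota(x,y)=2\beta\zeta'(x)(y-x). \tag{7}
$$

### C.2 A change of measure

Let $Z$ be as in the lemma. Write $\iota_k(x,y)=\sum_i\iota(x_i,y_i)$, and apply $\zeta$ to vectors coordinatewise. Unbiasedness gives

$$
\mathbb E\iota_k(X,Z)=kR(D)-\beta\big(\mathbb E\|Z-X\|^2-kD\big)\ge kR(D)-\beta .
$$

Set $\Delta=C\ln k+\beta$. The Donsker–Varadhan inequality, applied to $\iota_k+F$ and the product of the marginals, shows that every $F\ge0$ satisfies

$$
\mathbb EF(X,Z)\le\Delta+\ln\sup_{y\in\mathbb R^k}\mathbb E\,e^{\iota_k(X,y)+F(X,y)}. \tag{8}
$$

Fix $\delta>0$. Write $\sigma=\sigma_0+r$, where $\sigma_0$ is smooth with compact support in $\{f>0\}$ and $\|r\|_{L^2(\mu)}\le\delta$. Then $r\in L^4(\mu)$. We bound the two corresponding parts of $A$ separately.

### C.3 The smooth part

Define

$$
\chi=\frac{\sigma_0}{2\beta\zeta'},\qquad\varphi=\chi'+\chi\sigma,\qquad u(x,y)=\sigma_0(x)(y-x)+\varphi(x).
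$$

By (7), $fe^\iota u=\partial_x(\chi fe^\iota)$. Hence $\mathbb E[e^{\iota(X_1,y)}u(X_1,y)]=0$ for every $y$.

The function $u$ vanishes for $x$ outside a compact subset of $\{f>0\}$. On that subset, $|u|=O(1+|y|)$ and $e^\iota$ has Gaussian decay in $y$. Thus $e^\iota u^2e^{|u|}$ is bounded. Taylor's theorem and (6) give

$$
\sup_y\mathbb E\,e^{\iota(X_1,y)+tu(X_1,y)}\le1+O(t^2)\qquad(|t|\le1).
$$

Apply (8) with $F=k^{-1/2}|\sum_iu(x_i,y_i)|$, using $e^{|a|}\le e^a+e^{-a}$. This yields $\mathbb E|\sum_iu(X_i,Z_i)|=O(\sqrt k\ln k)$.

Also, $\varphi$ is bounded and $\mathbb E\varphi(X_1)=\int(\chi f)'\,dx=0$, so $\mathbb E|\sum_i\varphi(X_i)|=O(\sqrt k)$. Therefore

$$
\mathbb E\Big|\sum_i(Z_i-X_i)\sigma_0(X_i)\Big|=O(\sqrt k\ln k). \tag{9}
$$

### C.4 The remainder

Average (6) over a Gaussian perturbation of $y$ with variance $1/(2\beta)$. This gives

$$
\mathbb E\,e^{\iota(X_1,y)+\frac\beta2(y-\zeta(X_1))^2}\le\sqrt2 .
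$$

Applying (8) with $F=\big(\frac\beta2\|y-\zeta(x)\|^2-\frac k2\big)^+$, we obtain

$$
\mathbb E\big(\|Z-\zeta(X)\|^2-k/\beta\big)^+\le\frac2\beta(\Delta+\ln2). \tag{10}
$$

Next, let $q(x)=r(x)^2/(2\delta)+|\zeta(x)-x|\,|r(x)|$. Then

$$
\Big|\sum_i(Z_i-X_i)r(X_i)\Big|\le\frac\delta2\|Z-\zeta(X)\|^2+\sum_iq(X_i).
$$

By Hölder's inequality, $q\in L^{4/3}(\mu)$ and $\mathbb Eq(X_1)\le\delta\big(\frac12+\frac{\|\gamma\|_2}{2\beta}\big)$.

The von Bahr–Esseen inequality [25] states that independent centered variables satisfy $\mathbb E|\sum_iT_i|^p\le2\sum_i\mathbb E|T_i|^p$ for $1\le p\le2$. With $p=4/3$, it gives

$$
\mathbb E\Big|\sum_iq(X_i)-k\,\mathbb Eq(X_1)\Big|=O(k^{3/4}). \tag{11}
$$

Choose $\delta$ so that $\delta\big(\frac1{2\beta}+\frac12+\frac{\|\gamma\|_2}{2\beta}\big)\le\eta$. Adding the bounds (9), (10), and (11) proves the lemma. ∎

## Appendix D: Proof of Theorem 3

### D.1 One simplex

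Let $T$ have vertices $v_0,\dots,v_k$ and volume $|T|$. Barycentric rounding has variance $\sum_{i<j}\lambda_i\lambda_j\|v_i-v_j\|^2$. The average of this variance over $T$ is

$$
d_T=\frac{\sum_{i<j}\|v_i-v_j\|^2}{(k+1)(k+2)}.
$$

Let $\alpha_{T,v}$ be the solid angle at $v$, as a fraction of the full sphere. We claim that

$$
\frac1{k+1}\sum_{v}\ln\frac{(k+1)\alpha_{T,v}}{|T|}\ge\frac k2\ln\frac{kU_k}{d_T}. \tag{12}
$$

Integrating $\pi^{-k/2}e^{-\|y\|^2}$ over the cone spanned by the vectors $v_j-v_0$ gives

$$
\frac{\alpha_{T,v_0}}{|T|}=\frac{k!}{\pi^{k/2}}\int_{\mathbb R^k_{\ge0}}e^{-\|\sum_jt_j(v_j-v_0)\|^2}dt=\frac1{B_k}\,\mathbb E\Big\|\sum_{j=1}^k\tau_j(v_j-v_0)\Big\|^{-k}.
$$

The squared norm on the right equals

$$
\sum_{j\ge1}\tau_j\|v_j-v_0\|^2-\sum_{1\le i<j}\tau_i\tau_j\|v_i-v_j\|^2,
$$

which is linear in the squared edge lengths. Mixtures of log-convex functions are log-convex, so $\ln(\alpha_{T,v_0}/|T|)$ is convex in these lengths.

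Average over all labelings of the vertices. Jensen's inequality replaces every squared edge length by their mean, $2(k+2)d_T/k$. The squared norm then becomes $(k+2)d_T(1+\|\tau\|^2)/k$, which proves (12).

### D.2 Periodic codebooks

Let $Q\supseteq L\mathbb Z^k$ be countable. Suppose that $Q$ and $\ell$ are $L\mathbb Z^k$-periodic, with $\sum e^{-\ell(v)}\le1$ over one period. Let $c(x)$ be the minimum of $\mathbb E[\ell(Z)+\frac12\|Z-x\|^2]$ over $Q$-valued $Z$ with mean $x$. We claim that

$$
L^{-k}\int_{[0,L)^k}c(x)\,dx\ge k\ln L+\frac k2+\frac k2\ln U_k. \tag{13}
$$

The polytopes in Appendix B form a periodic family. There are finitely many per period, because supporting functions at points of a bounded set have bounded coefficients. Triangulate them periodically.

The solid angles at each vertex sum to at most one. Summing over one period gives $\sum_{T,v}\alpha_{T,v}e^{-\ell(v)}\le1$. Apply (1) with these weights and the probabilities $|T|/((k+1)L^k)$, and then use (12). The left side of (13) is at least

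$$
k\ln L+\sum_T\frac{|T|}{L^k}\Big(\frac k2\ln\frac{kU_k}{d_T}+\frac{d_T}2\Big).
$$

Each bracket is minimized at $d_T=k$, which proves (13).

### D.3 General densities

Let $X'=X/\sqrt D$. Let $Z$ be seedless and unbiased for $X'$, with $\mathbb E\|Z-X'\|^2\le k$. Fix $L$ and $\varepsilon\in(0,1)$, and put $J=\lfloor X'/L\rfloor$ coordinatewise.

A density can be approximated in $L^1$ by a continuous function with compact support. Hence, as $D\to0$, the law of $X'$ given $J$ approaches the uniform law on its cube in expected total variation. We bound the three terms of

$$
H(Z)=H(J)+H(Z\mid J)-H(J\mid Z).
$$

First, since each cube has volume $L^k$,

$$
H(J)\ge h(X)-\frac k2\ln D-k\ln L.
$$

Second, for each $j$, mix the law of $Z\bmod L$ given $J=j$ with a point mass at $0$, using weights $1-\varepsilon$ and $\varepsilon$. Let $\ell_j$ be the negative logarithm of this mixture, and let $c_j$ be the associated cost from D.2. Rounding to $L\mathbb Z^k$ shows that $0\le c_j\le\ln(1/\varepsilon)+kL^2/8$. This uniform bound and (13) give

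$$
\begin{aligned}
H(Z\mid J)&\ge\mathbb Ec_J(X')-\frac k2+\ln(1-\varepsilon)\\
&\ge k\ln L+\frac k2\ln U_k+\ln(1-\varepsilon)-o(1).
\end{aligned}
$$

Third, $H(J\mid Z)\le\sum_iH(N_i)$, where $N=\lfloor Z/L\rfloor-J$. If $N_i\ne0$, then either $|Z_i-X'_i|\ge\sqrt L$ or $X'_i$ is within $\sqrt L$ of $L\mathbb Z$. Thus

$$
\mathbb E|N_i|\le\frac kL+\frac2{\sqrt L}+\frac{\sqrt k}L+o(1).
$$

The entropy of an integer variable tends to zero with its mean absolute value. Letting $D\to0$, then $\varepsilon\to0$ and $L\to\infty$, proves the lower bound.

### D.4 Attaining the bound

For $k=2$, use the triangular lattice with edge length $a\to0$. Let $T$ be the triangle containing $X$. By the same $L^1$ approximation, $X$ becomes uniform in $T$, and $T$ given $Z$ becomes uniform on the six triangles around $Z$. Hence

$$
\mathbb E\|Z-X\|^2=(1+o(1))\frac{a^2}4,\qquad H(T\mid Z)\to\ln6 .
$$

Pair the triangles into lattice parallelograms of area $\sqrt3a^2/2$. By Rényi's theorem [26], the parallelogram containing $X$ has entropy $h(X)-\ln(\sqrt3a^2/2)+o(1)$. The entropy of $T$ exceeds this by at most $\ln2$, and $H(Z\mid T)\le\ln3$. Therefore

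$$
H(Z)=H(T)+H(Z\mid T)-H(T\mid Z)\le h(X)-\ln\frac{\sqrt3a^2}2+o(1).
$$

The error budget permits $a^2=(8-o(1))D$, which gives $H(Z)+\ln D\le h(X)+\ln U_2+o(1)$.

For $k=1$, the same argument with intervals of length $a$ gives MSE $(1+o(1))a^2/6$ and entropy at most $h(X)-\ln a+o(1)$. ∎
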